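\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\filtr}{\mathcal{F}}
\newcommand{\dt}{\delta t}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}

\title{A Short Proof that TANGO Follows the Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ollivier's theorem that the TANGO algorithm
follows the exact natural gradient flow as its learning rate $\dt$ tends
to $0$. We treat the general form of the theorem, with the original
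assumptions, the full range of the fast step size, and the rate
$O(\sqrt{\dt})$.

The proof takes the conditional mean of the velocity update and sums by
parts. All the resulting error terms are controlled by the sum of the
squared velocities, so the sampling noises need no analysis of their own.
This also yields an explicit bound on the expected maximal error along
the trajectory.
\end{abstract}

Consider a model $p_\theta(y|x)$ with parameter $\theta\in\R^d$, trained
on a dataset with the loss $\ell(y|x):=-\ln p_\theta(y|x)$. Draw $(x,y)$
from the dataset, then draw $\tilde y$ from $p_\theta(\cdot|x)$, and set
\begin{equation}
g:=\partial_\theta\ell(y|x),\quad
\tilde g:=\partial_\theta\ell(\tilde y|x),\quad
F(\theta):=\E g,\quad
J(\theta):=\E\,\tilde g\tilde g^\top .
\end{equation}
Thus $J$ is the Fisher matrix. (All that follows also applies to the
outer product variant, in which $\tilde y=y$.) Ollivier \cite{tango}
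introduced the following algorithm, which we state for a constant
learning rate.

\begin{defi}[TANGO]
Fix $\gamma>0$ and $0<\dt\leq1$, and start from $\theta_0\in\R^d$ and
$v_0=0$. At step $k\geq1$, draw a fresh copy $(g_k,\tilde g_k)$ of
$(g,\tilde g)$ at the parameter $\theta_{k-1}$, and set
\begin{equation}
v_k=(1-\dt)(\Id-\gamma\tilde g_k\tilde g_k^\top)v_{k-1}+\gamma g_k,
\qquad
\theta_k=\theta_{k-1}-\dt\,v_k .
\end{equation}
\end{defi}

The main result of \cite{tango} is that, when $\dt\to0$ with $\gamma$
fixed, these iterates approach the flow of Amari's natural gradient
\cite{amari},
\begin{equation}
\label{eq:natflow}
\frac{\dd\theta^t}{\dd t}=-J(\theta^t)^{-1}F(\theta^t),
\qquad\theta^0=\theta_0 .
\end{equation}
It is stated there for TANGO itself \cite[Theorem~3]{tango}, and in a
quantitative form with a general matrix field $A$ in place of $J$
\cite[Theorem~5]{tango}. We prove both (Theorems~\ref{thm:tango}
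and~\ref{thm:general} below), in three steps:
\begin{enumerate}
\item The velocity is bounded in $L^2$ (Lemma~\ref{lem:v}).
\item By one telescoping identity, the iterates satisfy the integral form
of the differential equation up to $O(\sqrt{\dt})$
(Lemma~\ref{lem:defect}).
\item Gr\"onwall's inequality concludes.
\end{enumerate}

For intuition, take the noise-free update
$v_{j+1}=v_j+\gamma F(\theta_j)-\gamma Av_j$ with a constant matrix $A$.
Solving for the last $v_j$ and summing over $j$ gives
\begin{equation}
\theta_k=\theta_0-\dt\sum_{j=0}^kA^{-1}F(\theta_j)
+\dt\,(\gamma A)^{-1}v_{k+1},
\end{equation}
which is a Riemann sum for the limit equation, plus a boundary term. In
general two more terms appear: one because $A$ varies, and one because
the velocity differs from its conditional mean.

\paragraph{Related work.}
The only earlier proof of the theorem known to us is the original one.
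It corrects $\theta_k$ by means of matrices $B_k$, defined by a backward
recursion from the final time. These matrices depend on the future. Before
martingale bounds apply, they have to be compared with $A^{-1}$, on an
event where all the velocities are controlled. The additive and
multiplicative noises are then estimated separately, and are subtracted
to form a second auxiliary trajectory, which is a perturbed Euler scheme.
This takes five lemmas and a corollary. Here the backward recursion, the
comparison on a good event, the two noise lemmas and the auxiliary
trajectories are all absent.

We do borrow two ideas from \cite{tango}. Our Lemma~\ref{lem:v} is
Lemma~7 there, itself adapted from \cite{bachmoulines}; we reprove it
from the same contraction inequality. Also, the noise-free Proposition~4
of \cite{tango} corrects $\theta_k$ using $A^{-1}$ at the current point,
in a setting where the velocity is bounded. Our point is that this
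correction is already enough in the random case. Its cost is quadratic in
the velocity, so it can be estimated in $L^1$ from second moments. And
when the noise is left in the form
$v_k-\E[v_k\mid\text{past}]$, its second moment is at most that of $v_k$.

The underlying techniques are classical. The splitting into a
telescoping term, a parameter variation term and a martingale is the
Poisson equation method of M\'etivier and Priouret \cite{mp87,bmp}. In our
case, for frozen $\theta$, the Poisson equation has the explicit solution
$v\mapsto(\gamma A(\theta))^{-1}v$, and no Markov chain theory is needed.
Solving the fast recursion for the fast variable is a standard step for
two-timescale algorithms with decreasing steps
\cite[Eq.~(13)]{mokkadem}. In continuous time, inverting the friction
matrix and integrating by parts is the route to the small mass limit of
Langevin equations taken in \cite{hmvw}. Two-timescale algorithms with
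constant steps were recently studied via the Poisson equation in
\cite{lbg}. That work assumes bounded iterates, finite-state noise and
strong monotonicity, and bounds the distance to an equilibrium, so it
does not cover the present theorem.

\paragraph{Discussion and limitations.}
The exponent $1/2$ cannot be improved in Theorem~\ref{thm:general}: if
$d=1$, $\gamma=\hat A_k=1$ and the $\hat F_k$ are independent fair signs,
then $\theta_k$ is a random walk with steps $\pm\dt$, while the limit
trajectory is constant. On the other hand, we have not optimized the
constants. Bounding the noise in $v_k$ by $v_k$ itself is wasteful for
small $\gamma$, and the bound grows exponentially with the time horizon.

\paragraph{Convergence to the natural gradient flow.}
We write $\bar\theta^t:=\theta_{\lfloor t/\dt\rfloor}$ for the iterates
read in continuous time, and $\preccurlyeq$ for the usual order on
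symmetric matrices.

In speaking of \emph{the} trajectory of \eqref{eq:natflow}, we understand
that $F$ is continuous and that the solution on $[0,T]$ is unique. This is
less than is used in \cite{tango}, where the result on TANGO is derived
from the general theorem, and thus for $F$ of class $C^1$ with bounded
derivatives.

\begin{thm}
\label{thm:tango}
Suppose that $J$ is Lipschitz, and that for all $\theta$ one has
$\E\norm{g}^2\leq\sigma^2$, $\E\norm{\tilde g}^4\leq m$ and
$J(\theta)\succcurlyeq\lambda\Id$, with $\lambda>0$. Let
$(\theta^t)_{t\leq T}$ be the trajectory of \eqref{eq:natflow}, and run
TANGO with a fixed $0<\gamma\leq\lambda/m$.

Then $\sup_{t\leq T}\norm{\bar\theta^t-\theta^t}\to0$ in probability as
$\dt\to0$. If $F$ is Lipschitz, this supremum has expectation
$O(\sqrt{\dt})$.
\end{thm}

TANGO is an instance of the recursion in the next theorem; the
substitution is carried out in Appendix~\ref{sec:app}. Until then, $F$
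denotes a general vector field.

\begin{thm}
\label{thm:general}
Let $F$ be a vector field and $A$ a field of symmetric matrices on $\R^d$,
both $L$-Lipschitz (in operator norm for $A$), with
$A\succcurlyeq\lambda\Id$ for some $\lambda>0$. Let the random vectors
$\hat F_k$ and the random symmetric matrices $\hat A_k$ be adapted to a
filtration $(\filtr_k)$, and write $\E_k:=\E[\,\cdot\mid\filtr_k]$.
Starting from $\theta_0\in\R^d$ and $v_0=0$, set
\begin{equation}
\label{eq:rec}
v_k=(\Id-\gamma\hat A_k)v_{k-1}+\gamma\hat F_k,
\qquad
\theta_k=\theta_{k-1}-\dt\,v_k .
\end{equation}
Suppose that $0<\gamma\leq1/R^2$ and that, for all $k\geq1$,
\begin{align}
\E_{k-1}\hat F_k&=F(\theta_{k-1}),
&\E_{k-1}\hat A_k&=A(\theta_{k-1}),
\label{eq:means}\\
\E_{k-1}\norm{\hat F_k}^2&\leq\sigma^2,
&\E_{k-1}[\hat A_k^\top\hat A_k]&\preccurlyeq R^2A(\theta_{k-1}).
\label{eq:moments}
\end{align}
Put $G:=A^{-1}F$, and let $\theta^t$ solve
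$\dd\theta^t/\dd t=-G(\theta^t)$ with $\theta^0=\theta_0$.

Then for all $T>0$ and $0<\dt\leq1$,
\begin{equation}
\label{eq:main}
\E\sup_{t\leq T}\norm{\bar\theta^t-\theta^t}\leq C\sqrt{\dt},
\end{equation}
where $C$ depends only on $T,\lambda,\gamma,\sigma$ and $L$. In particular,
for every $\varepsilon>0$, with probability at least $1-\varepsilon$ one
has $\norm{\bar\theta^t-\theta^t}\leq C\sqrt{\dt}/\varepsilon$
simultaneously for all $t\leq T$.
\end{thm}

Functions of class $C^1$ with bounded derivatives are Lipschitz, so this
contains \cite[Theorem~5]{tango}, including its uniformity in time.

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives
\begin{equation}
\label{eq:inv}
\opnorm{A(\theta)^{-1}-A(\theta')^{-1}}
\leq L\lambda^{-2}\norm{\theta-\theta'} .
\end{equation}
So $G$ is locally Lipschitz with at most linear growth, and $\theta^t$ is
well defined for all $t$. Note also that $\norm{F(\theta_k)}\leq\sigma$ and
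$\norm{G(\theta_k)}\leq\sigma/\lambda$ almost surely, by Jensen's
inequality.

We use two textbook inequalities. Doob's: a square-integrable martingale
in $\R^d$ with $M_0=0$ satisfies
$\E\max_{k\leq n}\norm{M_k}^2\leq4\sum_{j=1}^n\E\norm{M_j-M_{j-1}}^2$.
Gr\"onwall's: if $f\geq0$ is bounded and measurable, and
$f(t)\leq a+K\int_0^tf$ on $[0,T]$ with $K\geq0$, then $f\leq ae^{KT}$ on
$[0,T]$.

The next two lemmas are in the setting of Theorem~\ref{thm:general}.
Neither uses the Lipschitz assumption on $F$.

\begin{lem}
\label{lem:v}
One has $\gamma\lambda\leq1$, and
$\E\norm{v_k}^2\leq4\sigma^2/\lambda^2$ for all $k$.
\end{lem}

\begin{proof}
For an $\filtr_{k-1}$-measurable vector $u$, expanding the square gives
\begin{equation}
\begin{split}
\E_{k-1}\norm{(\Id-\gamma\hat A_k)u}^2
&\leq\norm{u}^2-\gamma(2-\gamma R^2)\,u^\top A(\theta_{k-1})u\\
&\leq(1-\gamma\lambda)\norm{u}^2 .
\end{split}
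\end{equation}
This forces $\gamma\lambda\leq1$. Take $u=v_{k-1}$. As
$\sqrt{1-\gamma\lambda}\leq1-\gamma\lambda/2$, the triangle inequality in
$L^2$ yields
$\norm{v_k}_{L^2}\leq(1-\gamma\lambda/2)\norm{v_{k-1}}_{L^2}+\gamma\sigma$.
By induction, $\norm{v_k}_{L^2}\leq2\sigma/\lambda$.
\end{proof}

\begin{lem}
\label{lem:defect}
Define the defect of the path $\bar\theta$ as
\begin{equation}
\label{eq:defect}
\Delta:=\sup_{t\leq T}\,
\Bigl\lVert\bar\theta^t-\theta_0+\int_0^tG(\bar\theta^s)\,\dd s\Bigr\rVert .
\end{equation}
Then
\begin{equation}
\label{eq:defectbound}
\E\Delta\leq\frac{6\sigma}{\gamma\lambda^2}\sqrt{T\dt}
+\Bigl(\frac{4L\sigma^2T}{\gamma\lambda^4}+\frac\sigma\lambda\Bigr)\dt .
\end{equation}
\end{lem}

\begin{proof}
Set $P_j:=(\gamma A(\theta_j))^{-1}$ and $w_j:=(P_j-\Id)v_j$. The
conditional mean of the velocity update, multiplied by $P_{j-1}$, reads
$P_{j-1}\E_{j-1}v_j=w_{j-1}+G(\theta_{j-1})$. Subtracting this from
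$P_jv_j=w_j+v_j$ gives
\begin{equation}
\label{eq:key}
v_j-G(\theta_{j-1})
=(w_{j-1}-w_j)+(P_j-P_{j-1})v_j+P_{j-1}(v_j-\E_{j-1}v_j).
\end{equation}
Sum over $1\leq j\leq k$, where $k\leq n:=\lfloor T/\dt\rfloor$. We bound
the three sums on the right, uniformly in $k$, in terms of
$S:=\sum_{j=1}^n\norm{v_j}^2$. The eigenvalues of $P_j$ lie in $(0,p]$,
where $p:=1/(\gamma\lambda)\geq1$, so $P_j$ and $P_j-\Id$ both have
operator norm at most $p$.
\begin{itemize}
\item The first sum is $-w_k$, whose norm is at most $p\sqrt S$.
\item The second has norm at most $(pL/\lambda)\,\dt\,S$, by
\eqref{eq:inv} and $\theta_j-\theta_{j-1}=-\dt\,v_j$.
\item The third is a martingale $M_k$, since $P_{j-1}$ is
$\filtr_{j-1}$-measurable. As
$\E\norm{v_j-\E_{j-1}v_j}^2\leq\E\norm{v_j}^2$, Doob's inequality gives
$\E\max_{k\leq n}\norm{M_k}^2\leq4p^2\,\E S$.
\end{itemize}
For $k=\lfloor t/\dt\rfloor$, the vector in \eqref{eq:defect} equals
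$-\dt\sum_{j=1}^k(v_j-G(\theta_{j-1}))+(t-k\dt)G(\theta_k)$. Hence, by
Cauchy--Schwarz,
\begin{equation}
\E\Delta\leq\dt\Bigl(3p\sqrt{\E S}+\frac{pL}{\lambda}\,\dt\,\E S
+\frac\sigma\lambda\Bigr).
\end{equation}
Finally, $\E S\leq4\sigma^2T/(\lambda^2\dt)$ by Lemma~\ref{lem:v}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K:=L\sigma/\lambda^2+L/\lambda$. By \eqref{eq:inv} and
$\norm{F(\theta_k)}\leq\sigma$, we have
$\norm{G(\theta_k)-G(\theta)}\leq K\norm{\theta_k-\theta}$ for every
$\theta$. Since $\theta^t=\theta_0-\int_0^tG(\theta^s)\,\dd s$, it follows
that
\begin{equation}
\norm{\bar\theta^t-\theta^t}
\leq\Delta+K\int_0^t\norm{\bar\theta^s-\theta^s}\,\dd s
\qquad(t\leq T).
\end{equation}
By Gr\"onwall's inequality,
$\sup_{t\leq T}\norm{\bar\theta^t-\theta^t}\leq e^{KT}\Delta$. So the left
side of \eqref{eq:main} is at most $e^{KT}$ times the right side of
\eqref{eq:defectbound}. The last claim is Markov's inequality.
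\end{proof}

\appendix
\section{Remaining proof}
\label{sec:app}

Two points need attention when specializing to TANGO: the field $A$
depends on $\dt$, and Theorem~\ref{thm:tango} does not require $F$ to be
Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:tango}]
For every $\theta$ and every vector $u$,
\begin{equation}
\label{eq:fourth}
\norm{Ju}^2\leq\E\norm{\tilde g\tilde g^\top u}^2\leq m\norm{u}^2
\leq\gamma^{-1}u^\top Ju .
\end{equation}
Taking eigenvectors for $u$ shows that $J\preccurlyeq\gamma^{-1}\Id$. As
noted in \cite{tango}, TANGO is the recursion \eqref{eq:rec} with
$\hat F_k=g_k$ and
$\hat A_k=(1-\dt)\tilde g_k\tilde g_k^\top+\dt\,\gamma^{-1}\Id$. Thus
\eqref{eq:means} holds with $A=(1-\dt)J+\dt\,\gamma^{-1}\Id$. By convexity
of the squared norm and \eqref{eq:fourth},
\begin{equation}
\E_{k-1}\norm{\hat A_ku}^2
\leq\frac{1-\dt}{\gamma}\,u^\top J(\theta_{k-1})u
+\frac{\dt}{\gamma^2}\norm{u}^2
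=\frac1\gamma\,u^\top A(\theta_{k-1})u ,
\end{equation}
so \eqref{eq:moments} holds with $R^2=1/\gamma$. Moreover
$\lambda\Id\preccurlyeq J\preccurlyeq A\preccurlyeq J+\dt\,\gamma^{-1}\Id$,
and any Lipschitz constant for $J$ is one for $A$. Therefore
Lemma~\ref{lem:defect} applies, with constants independent of $\dt$.

Since $\opnorm{A^{-1}-J^{-1}}\leq\dt/(\gamma\lambda^2)$, replacing
$A^{-1}F$ with $J^{-1}F$ in \eqref{eq:defect} changes the defect by at most
$T\sigma\,\dt/(\gamma\lambda^2)$. So from now on we take $G:=J^{-1}F$, and
still $\E\Delta=O(\sqrt{\dt})$. If $F$ is Lipschitz, the Gr\"onwall
argument above gives the announced rate.

If $F$ is only continuous, we use the usual compactness argument instead.
We claim that for each $\varepsilon>0$ there is an $\eta>0$ such that
every measurable path with defect at most $\eta$ stays within
$\varepsilon$ of $\theta^t$ on $[0,T]$. Otherwise there are paths
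$\varphi_i$ whose defects tend to $0$, with
$\sup_{t\leq T}\norm{\varphi_i(t)-\theta^t}>\varepsilon$. The functions
$t\mapsto\theta_0-\int_0^tG(\varphi_i(s))\,\dd s$ start at $\theta_0$ and
are $(\sigma/\lambda)$-Lipschitz. By the Arzel\`a--Ascoli theorem, a
subsequence of them converges uniformly to a continuous path $\varphi$.
So do the corresponding $\varphi_i$, because their defects tend to $0$.
By dominated convergence,
$\varphi(t)=\theta_0-\int_0^tG(\varphi(s))\,\dd s$, and uniqueness gives
$\varphi(t)=\theta^t$, a contradiction. Consequently
\begin{equation}
\Pr\Bigl(\sup_{t\leq T}\norm{\bar\theta^t-\theta^t}>\varepsilon\Bigr)
\leq\Pr(\Delta>\eta)\leq\E\Delta/\eta ,
\end{equation}
which tends to $0$ with $\dt$.
\end{proof}

\end{document}
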